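\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Relax}{\textnormal{\textsc{Relax}}}
\newcommand{\Descend}{\textnormal{\textsc{Descend}}}

\title{Sharp exponents for the trade-off between strong descent and acceleration in gradient-span methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A momentum method that is globalized by a gradient-related safeguard and a monotone Armijo search satisfies the strong descent inequality $f(x^k)-f(x^{k+1})\ge\theta\|\nabla f(x^k)\|\|x^{k+1}-x^k\|$. We determine how much acceleration is recovered as the constant $\theta$ is loosened. We consider methods that move in the span of past gradients, on smooth strongly convex functions with condition number $\kappa$, in unrestricted dimension. For $\theta=\kappa^{-\eta}$ with $\eta>0$ fixed, the optimal number of iterations needed to halve the optimality gap is $\kappa^{E(\eta)+o(1)}$. The exponent $E$ is explicit and piecewise linear, with infinitely many breakpoints $1/4,1/20,1/84,\dots$, and it equals Nesterov's $1/2$ exactly when $\eta\ge1/4$. The lower bound allows unlimited memory and full knowledge of the objective. The upper bound is attained by a nested line-search method that knows the smoothness and convexity constants and uses one gradient and $O(\log\kappa)$ function values per iteration. By contrast, the acceptance test of curve search methods admits Nesterov's rate with an Armijo constant independent of $\kappa$.
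\end{abstract}

\noindent\textbf{MSC:} 90C25, 90C30, 90C60, 65Y20

\section{Introduction}
We study first-order methods for the problem
\begin{equation}\label{OP}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and $g^k=\nabla f(x^k)$. Gradient descent halves the optimality gap in $O(\kappa)$ iterations. Accelerated methods need $O(\sqrt\kappa)$, which is optimal \cite{NY,Nes}.

Momentum directions, such as Polyak's \cite{Pol}, need not point downhill. The usual remedy is to replace or modify the direction when it is not gradient-related, and then to run an Armijo line search; see \cite{GMM} for a recent instance. The resulting steps satisfy
\begin{equation}\label{SD}
f(x^k)-f(x^{k+1})\ge\theta\,\|g^k\|\,\|x^{k+1}-x^k\|,
\end{equation}
where $\theta>0$ is fixed by the parameters of the safeguard and of the search. This is the main inequality in the \emph{strong descent conditions} of Absil, Mahony and Andrews \cite{AMA}.

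Donnini, Lapucci and Mansueto \cite{DLM} observed that safeguards can reject the very steps that make a momentum method fast, and proposed searching along a curve instead. A natural reply is to keep the safeguard and loosen its constant. This raises a quantitative question. How small must $\theta$ be before \eqref{SD} stops obstructing acceleration, and what is the best possible rate until then?

Known limits on momentum concern particular update rules. They cover heavy-ball with constant parameters \cite{GTD} or predetermined schedules \cite{MZ}, gradient descent with predetermined stepsizes \cite{MC,JCY}, classical conjugate gradient formulas \cite{DFST}, and exact subspace methods with a prescribed memory \cite{KDG}. Positive results include randomized heavy-ball schedules \cite{HZ} and monotone accelerated methods with auxiliary searches \cite{Nem,NGGD}, none of which enforces \eqref{SD}. We are not aware of published bounds on the best rate compatible with \eqref{SD} as a function of $\theta$.

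The main contribution of this work is the exact exponent of this rate. For $\eta>0$, let
\begin{equation}\label{E}
\alpha_0=1,\qquad \alpha_{i+1}=\frac{\alpha_i}{4}-\eta,\qquad E(\eta)=\frac12\sum_{i\ge0}\max\{\alpha_i,0\}.
\end{equation}
Consider the methods that move in the span of past gradients and satisfy \eqref{SD} with $\theta=\kappa^{-\eta}$. We prove that, in unrestricted dimension, their optimal worst-case number of iterations for halving the gap is $\kappa^{E(\eta)+o(1)}$ (Theorem \ref{thm:main}). The first pieces of $E$ are
\[
E(\eta)=\begin{cases}
1/2, & \eta\ge 1/4,\\
5/8-\eta/2, & 1/20\le\eta\le1/4,\\
21/32-9\eta/8, & 1/84\le\eta\le1/20,
\end{cases}
\]
and there is a breakpoint at every $\eta=1/(4+4^2+\dots+4^j)$.

The formula expresses a recursion. A long step can pass test \eqref{SD} only if it starts where the gradient is small. After each of its roughly $\sqrt\kappa$ long steps, an accelerated method must therefore make the gradient small again. That task turns out to be a problem of the same kind, with condition number $\theta\kappa^{1/4}$. We build a function that forces this recursion and an algorithm that follows it.

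Section \ref{sec:model} defines the class of methods. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the matching algorithm. Section \ref{sec:curve} returns to curve searches, and Section \ref{sec:concl} contains closing remarks.

\section{A general model for safeguarded methods}\label{sec:model}
Let $\mathcal F_\kappa$ contain the functions, in any finite dimension, that are $\mu$-strongly convex and $L$-smooth with $L/\mu\le\kappa$. We denote the minimizer by $x^\star$ and the minimum by $f^\star$, and write $a_+=\max\{a,0\}$.

\begin{definition}
A sequence $\{x^k\}$ is \emph{$\theta$-admissible} for $f$ if, for every $k$, it satisfies \eqref{SD} and
\begin{equation}\label{span}
x^{k+1}\in x^0+\operatorname{span}\{g^0,\dots,g^k\}.
\end{equation}
We denote by $N(\kappa,\theta)$ the least $N$ such that, for every $f\in\mathcal F_\kappa$ and every $x^0$, some $\theta$-admissible sequence satisfies $f(x^N)-f^\star\le\frac12(f(x^0)-f^\star)$.
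\end{definition}

The definition does not restrict how the iterates are chosen. A lower bound on $N(\kappa,\theta)$ thus applies to methods with any memory, any randomization and any number of trial points.

\begin{remark}\label{rem:gr}
Let $x^{k+1}=x^k+t_kd_k$ with $t_k\ge 0$. Suppose that $d_k$ is gradient-related, that is, $\langle g^k,d_k\rangle\le-c_1\|g^k\|^2$ and $\|d_k\|\le c_2\|g^k\|$. If $t_k$ satisfies the Armijo condition with constant $\sigma$, then \eqref{SD} holds with $\theta=\sigma c_1/c_2$. Condition \eqref{span} holds for heavy-ball and conjugate gradient directions, and for BFGS and L-BFGS directions with a scalar initial matrix.
\end{remark}

\section{A lower bound for all admissible sequences}\label{sec:lower}
Until Proposition \ref{prop:lower}, we fix $\eta\in(0,1/4)$ and let $D\ge2$ be the number of positive terms in \eqref{E}. We also fix $\beta>0$ with $10\beta\le\alpha_{D-1}$, and set $\theta=\kappa^{-\eta}$ and $B=\kappa^\beta$. Constants in $O(\cdot)$ depend only on $\eta$ and $\beta$, and $\kappa$ is sufficiently large.

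We use the classical device of coordinates that remain zero until a gradient reveals them \cite{Nes,CDHS}; one-sided links with offsets also appear in \cite{JCY,MZ}. Here the coordinates form a tree. Advancing a coordinate activates children at every scale, and these must be advanced in turn before the gradient can become small again.

\subsection{The hard function}
\paragraph{Scales.}
Let $r_1=\kappa/B^2$, $\mathcal G=\{r_1B^{-3i}:i\in\mathbb Z\}$, and $P_q=(B^4/\theta)^{q-1}$ for $1\le q\le D$. For $q<D$, let $r_{q+1}$ be the smallest element of $\mathcal G$ with
\begin{equation}\label{rq}
r_{q+1}\ge B\,r_q^{1/4}P_q^{3/4}.
\end{equation}
The ratios $\kappa_q=r_q/P_q$ satisfy $\kappa_{q+1}\ge\theta\kappa_q^{1/4}/B^3$. By induction, $\kappa_q\ge\kappa^{\alpha_{q-1}}/B^4\ge B^6$. Moreover, $r_q/r_{q+1}\ge\kappa_q^{3/4}/B^4>1$. With $\omega=r_D^{-1/6}P_D^{-1/2}$, we obtain
\begin{equation}\label{omega}
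\omega r_1^{2/3}=\kappa_D^{1/2}\prod_{q<D}\Big(\frac{r_q}{r_{q+1}}\Big)^{2/3}\ge B^{-5D}\kappa^{E(\eta)},
\qquad
\omega r^{2/3}\le\sqrt{r/P_D}\quad\text{for }r\le r_D.
\end{equation}

\paragraph{The tree.}
Each node $A$ has a \emph{range} $r_A\in\mathcal G\cap[P_D,r_1]$. It is an \emph{inner node of level} $q<D$ if $r_{q+1}<r_A\le r_q$, and a \emph{leaf} if $r_A\le r_D$. The root has range $r_1$.

An inner node $I$ of level $q$ has one family of children for each $r\in\mathcal G\cap[P_D,r_{q+1}]$. The members $A$ of this family have range $r$, \emph{window} $w_A=r_I^{1/3}r^{2/3}$, and positions $l_A=1,\dots,\lfloor r_I/w_A\rfloor$. We have $r_I/w_A\ge B^2$ and $(r_A/w_A)^2=w_A/r_I$. Since there are $O(1)$ families,
\begin{equation}\label{tilt}
\sum_{A\text{ child of }I}(r_A/w_A)^2=O(1).
\end{equation}
We write $C\prec A$ if $C$ is a strict ancestor of $A$, and $C\preceq A$ if equality is allowed. Every node has fewer than $D$ strict ancestors.

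Each node $A$ owns a coordinate $x_A$. A leaf also owns a \emph{chain} of coordinates $x_{A,1},\dots,x_{A,n_A}$, where $n_A=\lfloor\sqrt{r_A/P_D}\rfloor$. The \emph{block} of $A$ consists of all coordinates owned by $A$ or its descendants. Set $s_{\rm root}(x)=1$, and $s_A(x)=x_I/w_A-l_A$ for a child $A$ of $I$. The \emph{lag} of an inner node is
\[
u_A(x)=r_A\Big(s_A(x)+\frac1{6D}\sum_{C\prec A}s_C(x)\Big)-x_A .
\]

\paragraph{The objective.}
Let $W(x)$ be half the sum of the squares of the following residuals:
\begin{itemize}
\item for each inner node, the \emph{walls} $(-x_A)_+$ and $(r_A(2s_A-8)-x_A)_+$;
\item for each leaf, the wall $(r_As_A-x_A)_+$;
\item for each leaf, the \emph{links} $\rho_{A,1}=(x_A/\sqrt{n_A}-x_{A,1})_+$ and $\rho_{A,i}=(x_{A,i-1}-x_{A,i})_+$ for $2\le i\le n_A$.
\end{itemize}
For $q<D$, with $A$ ranging over the nodes of level $q$, define
\[
\Phi_q(x)=\max\Big\{\sum_A\lambda_Au_A(x)-\tfrac12\|\lambda\|^2:\ \lambda\ge0,\ \sum_A\lambda_A\le P_q\Big\}.
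\]
The maximizer is $\lambda_A=(u_A-\tau)_+$ for some $\tau\ge0$, with $\tau=0$ when $\sum_A\lambda_A<P_q$. Hence $\nabla\Phi_q=\sum_A\lambda_A\nabla u_A$, and
\begin{equation}\label{Phi}
\begin{gathered}
\Phi_q\ge P_qu_A-\tfrac12P_q^2\quad\text{for every }A,\qquad
\sum_A\lambda_A<P_q\ \Rightarrow\ \Phi_q=\tfrac12\|\lambda\|^2,\\
\lambda_A>0\ \Rightarrow\ u_A>0\ \text{ and }\ \Phi_q\le P_q(u_A+P_q).
\end{gathered}
\end{equation}

We combine the levels through the convex function $\chi(a,b)=2a+\sqrt{a^2+(b-a)_+^2}$ on $\R_+^2$. Away from the origin, $1\le\partial_a\chi\le3$ and $0\le\partial_b\chi\le1$. Also, $\partial_b\chi=0$ if $b\le a$, and $\partial_b\chi\ge1/2$ if $b>2a$. By convention, $\nabla\chi(0,0)=(3,0)$. Finally, set $x^0=0$ and
\[
F_D=W,\qquad F_q=\chi(F_{q+1},\Phi_q)\quad(q<D),\qquad f(x)=F_1(x)+\frac{\|x\|^2}{2Br_1}.
\]
Then $F_{q+1}+\Phi_q\le F_q\le3F_{q+1}+\Phi_q$. Deeper levels always enter the gradient through $F_{q+1}$, whereas $\Phi_q$ enters only if it exceeds $F_{q+1}$.

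For each node $A$ we also define a direction $e_A$, supported on its block. Its component on $x_A$ is $1$. Its component on $x_C$, for $C\succ A$, is $2r_C/w_C$ times the component on the parent of $C$. Its components on the chain of a leaf $C$ are $n_C^{-1/2}$ times the component on $x_C$. By \eqref{tilt}, $\|e_A\|=O(1)$.

Along $e_A$, the lag of $A$ (if $A$ is inner) and the affine arguments of its walls decrease at unit rate. No other lag and no other argument of a residual increases. Indeed, for $C\succ A$ the rate of $x_C$ is $2r_C$ times the rate of $s_C$, and the rates of the functions $s_C$ are nondecreasing down the tree. Thus $W$ and all $\Phi_q$ are nonincreasing along $e_A$.

\begin{lemma}\label{lem:basic}
We have $f\in\mathcal F_\kappa$, $f(0)\le r_1$, $0\le f^\star=O(r_1/B)$, and $f(x)\ge r_1-x_{\rm root}-\frac12$. For $2\le q\le D$, there is a function $G_q$, which is $O(P_{q-1})$-Lipschitz on $\mathcal L_0=\{f\le f(0)\}$, such that
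\begin{equation}\label{split}
G_q+F_q\le f\le G_q+3^DF_q.
\end{equation}
\end{lemma}
\begin{proof}
Convexity follows because $\chi$ is convex and nondecreasing.

Consider the coefficient matrix of all lags and all arguments of residuals. Each row has at most $D+1$ nonzero entries. Each column has norm $O(1)$, by \eqref{tilt} and $\sum_{A\succ C}r_A^2=O(r_C^2)$. So the matrix has norm $O(1)$, and $W$ and the $\Phi_q$ are $O(1)$-smooth.

Composition with $\chi$ preserves this property. Let $a,b\ge0$ be convex and $O(1)$-smooth, and let $M$ be the largest of their values at two points $x,y$; we may assume $M>0$. Their gradients at these points are $O(\sqrt M)$, so their values change by $O(\sqrt M\|x-y\|)$. The vector $\nabla\chi$ is an affine function of the normalization of $(a,(b-a)_+)$, whose length is comparable to $\max\{a,b\}$. It therefore changes by $O(\|x-y\|/\sqrt M)$. By the chain rule, which remains valid where $a=b=0$, the function $\chi(a,b)$ is $O(1)$-smooth. The condition number of $f$ is thus $O(Br_1)=O(\kappa/B)$.

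At the origin, all residuals vanish and only the root has a positive lag, equal to $r_1$. Hence $f(0)\le r_1$ and $F_1(r_1e_{\rm root})=0$, which gives $f^\star=O(r_1/B)$. The lower bound on $f(x)$ follows from \eqref{Phi}.

Define $G_q$ like $f$, but with $F_q$ replaced by $0$ in the recursion. The bounds on $\partial_a\chi$ give \eqref{split}. Each $\Phi_j$ is $O(P_j)$-Lipschitz, and on the convex set $\mathcal L_0$ the quadratic term has gradient of norm at most $\sqrt{2/B}\le1$.
\end{proof}

\subsection{Complexity analysis}
We first identify when a block can be revealed.

\begin{lemma}\label{lem:reveal}
Let $x$ vanish on the block of $A$, and let $s_C(x)\le3$ for all $C\preceq A$.
\begin{enumerate}[(i)]
\item If $s_A(x)\le-1$, then $\nabla f(x)$ vanishes on the block.
\item If $A$ is an inner node of level $q$ and $\nabla f(x)$ does not vanish on the block, then $F_q(x)=O(P_qr_A)$.
\end{enumerate}
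\end{lemma}
\begin{proof}
Apart from the quadratic term, the block enters only the residuals and lags of $A$ and its descendants. Every strict descendant $C$ has $s_C=-l_C\le-1$. Its residuals therefore vanish, and its lag, if it has one, is at most $-r_C/2$. In case (i) the same holds for $A$.

In case (ii) the walls of $A$ vanish, so a nonzero derivative can come only from $u_A$. This requires $\lambda_A>0$ and $\Phi_q>F_{q+1}$. Then $F_q\le4\Phi_q\le4P_q(u_A+P_q)$, while $u_A\le4r_A$ and $P_q\le r_A$.
\end{proof}

Next we describe the points with a small gradient.

\begin{lemma}\label{lem:calm}
Let $2\le q\le D$, $x\in\mathcal L_0$ and $\|\nabla f(x)\|\le P_q/B$. Then:
\begin{enumerate}[(i)]
\item $F_q(x)=O(r_DP_q)$;
\item $u_A(x)<r_A/3$ for every inner node of level at least $q$;
\item $x_{A,n_A}\ne0$ for every leaf with $s_A(x)\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma=\|\nabla F_1(x)\|\le2P_q/B$. We have $\nabla F_1=b\nabla W+\sum_ja_j\nabla\Phi_j$, where $b\ge1$ and $a_j\ge0$. Moreover, $a_j\ge1/2$ whenever $\Phi_j>2F_{j+1}$.

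\emph{Walls.} Let $v_A$ be the sum of the walls of $A$, and let $d=\sum_Av_Ae_A$. Nodes of equal depth have disjoint blocks, so $\|d\|=O(\|v\|)$. Since $\langle\nabla F_1,d\rangle\le-\|v\|^2$, we get $\|v\|=O(\gamma)$. In particular, $v_A\le r_A$ for all $A$.

\emph{Links.} Let $\gamma_A$ be the norm of the part of $\nabla F_1$ on the chain of a leaf $A$. Its entries are $b(\rho_{A,i+1}-\rho_{A,i})$, with $\rho_{A,n_A+1}=0$. Thus $\rho_{A,i}\le\sqrt{n_A}\,\gamma_A$, and
\[
W(x)=O\big(\gamma^2\max_An_A^2\big)=O(r_DP_q).
\]
If $x_{A,n_A}=0$, then $r_As_A\le v_A+\sqrt{n_A}\sum_i\rho_{A,i}=O(n_A^2\gamma)=O(r_A/B)$. This proves (iii).

\emph{Only $O(1)$ lags are positive.} Every inner node satisfies $x_C/r_C\ge\max\{-1,2s_C-9\}$. If $s_C\ge10$, each child $C'$ of $C$ therefore has
\[
s_{C'}\ge(r_C/w_{C'})(2s_C-10)\ge s_C .
\]
Consequently $s_C\le\max\{10,s_A\}$ for all $C\preceq A$. If $u_A>0$, then
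\[
0<\min\{s_A+1,\,9-s_A\}+\frac1{6D}\sum_{C\prec A}s_C .
\]
This gives first $s_A<11$, and then $-41D<s_C<11$ for all $C\preceq A$. Within a family, the values $s_C$ are spaced by $1$. There are thus $O(1)$ choices at each node of the path to $A$, and $O(1)$ such nodes $A$.

\emph{Lags.} Let $q\le j<D$ and suppose $\Phi_j>2F_{j+1}$. Let $d$ be the sum of the $e_A$ over the nodes of level $j$ with $\lambda_A>0$. Then $\|d\|=O(1)$ and $\langle\nabla F_1,d\rangle\le-\frac12\sum_A\lambda_A$. Hence $\sum_A\lambda_A=O(\gamma)<P_q$, and \eqref{Phi} gives $\Phi_j\le P_q^2$.

So in all cases $F_j\le5F_{j+1}+P_q^2$, which proves (i). For a node of level $j\ge q$, \eqref{Phi} gives $u_A\le F_q/P_j+P_j/2=O(r_D)$. Since $r_A\ge B^3r_D$, this proves (ii).
\end{proof}

Now fix a $\theta$-admissible sequence with $x^0=0$. By \eqref{span}, a coordinate of $x^{k+1}$ vanishes if it vanishes in $g^0,\dots,g^k$.

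\begin{definition}
A pair $k_0<k_1$ is a \emph{passage} of an inner node $I$ if:
\begin{enumerate}[(a)]
\item for all $C\preceq I$, we have $s_C(x^k)\le3$ when $k<k_1$, and $s_C(x^k)\ge1/2$ when $k_0\le k<k_1$;
\item $g^k$ vanishes on the block of $I$ for all $k<k_0$;
\item $x_I^{k_1}\ge r_I/6$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:passage}
Every passage of a node $I$ of level $q<D$ satisfies $k_1-k_0\ge B^{-3(D-q)}\omega r_I^{2/3}$.
\end{proposition}
\begin{proof}
We use downward induction on $q$, and write $r=r_I$. Shortening the passage, we may assume that $k_1$ is the first index satisfying (c), and that $g^{k_0}$ does not vanish on the block of $I$.

\emph{Step 1: the available decrease.} We claim that
\begin{equation}\label{energy}
f(x^{k_0})-f(x^k)+W(x^k)=O(P_qr),\qquad k_0\le k\le k_1.
\end{equation}
The only node of level $1$ is the root, for which this follows from $W\le f\le r_1$ on $\mathcal L_0$.

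Let $q\ge2$. For $k_0\le k<k_1$ we have $u_I(x^k)\ge r/3$, so $\|g^k\|>P_q/B$ by Lemma \ref{lem:calm}(ii). Summing \eqref{SD} gives
\[
f(x^{k_0})-f(x^k)\ge B^3P_{q-1}\|x^k-x^{k_0}\|.
\]
On the other hand, \eqref{split} and Lemma \ref{lem:reveal}(ii) bound the left side of \eqref{energy} by $O(P_qr)+O(P_{q-1})\|x^k-x^{k_0}\|$. The last term can be absorbed, which proves the claim.

Call $k\in[k_0,k_1)$ \emph{calm} if $\|g^k\|\le P_{q+1}/B=B^3P_q/\theta$. By \eqref{SD} and \eqref{energy}, the steps taken from non-calm indices have total length $O(r/B^3)$. For a calm $k$ other than the last, let $k^+$ be the next calm index, and let $\Lambda_k$ be the length of the path from $x^{k+1}$ to $x^{k^+}$. Then $\sum_k\Lambda_k=O(r/B^3)$.

\emph{Step 2: large advances are rare.} Put $z_k=\max_{j\le k}x_I^j$ and $\delta_k=z_{k+1}-z_k$. Then $\sum_{k_0\le k<k_1}\delta_k\ge r/6$. Call a child $A$ of $I$ \emph{fresh at} $k<k_1$ if $z_k\le(l_A-1)w_A$. By Lemma \ref{lem:reveal}(i) and induction, $g^0,\dots,g^k$ and $x^{k+1}$ then vanish on its block.

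Let $w$ be the window of the children of range $r_{q+1}$. By \eqref{rq}, $r_{q+1}^2/w\ge BP_q$. The child in this family with position $\lceil z_k/w\rceil+1$ exists, because $z_k<r/6$, and it is fresh at $k$. If $\delta_k>10w$, it has $s_A(x^{k+1})\ge\delta_k/w-2>8$, so one of its walls is at least $r_{q+1}s_A(x^{k+1})$. Hence
\begin{equation}\label{block}
\delta_k>10w\quad\Longrightarrow\quad W(x^{k+1})\ge\frac{r_{q+1}^2\delta_k^2}{4w^2}\ge\max\{BP_q\delta_k,\ r_{q+1}^2\}.
\end{equation}
Together with \eqref{energy} and $w\le r/B^2$, this shows that every $\delta_k$ is $O(r/B)$.

Suppose that $\delta_k>10w$, that $k$ is calm, and that $k^+$ exists. By \eqref{split} at level $q+1$ and Lemma \ref{lem:calm}(i),
\[
f(x^{k+1})-f(x^{k^+})\ge W(x^{k+1})-O(r_DP_{q+1})-O(P_q)\Lambda_k\ge\tfrac12BP_q\delta_k-O(P_q)\Lambda_k.
\]
Here we used \eqref{block} and $r_DP_{q+1}\le r_{q+1}^2/B$. These intervals are disjoint, so by \eqref{energy} the corresponding $\delta_k$ sum to $O(r/B)$.

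Call a calm $k$ \emph{good} if $k^+$ exists, $0<\delta_k\le10w$, and $\Lambda_k\le\delta_k/(6B^2)$. The non-calm indices, the last calm index, and the calm indices violating either upper bound contribute $O(r/B)$ to $\sum_k\delta_k$. Therefore
\begin{equation}\label{good}
\sum_{k\text{ good}}\delta_k\ge r/7.
\end{equation}

\emph{Step 3: each good advance forces a subproblem.} Let $k$ be good, and take the least integer $i\ge0$ such that $w'=wB^{-2i}\le\delta_k/3$. Then $w'\ge\delta_k/(3B^2)\ge2\Lambda_k$. The range associated with $w'$ is $r'=r_{q+1}B^{-3i}$. We claim that
\begin{equation}\label{sub}
k^+-k\ge B^{-3(D-q-1)}\,\omega\,(r')^{2/3}.
\end{equation}
If $r'<P_D$, the right side is at most $1$ by \eqref{omega}.

Otherwise, let $A$ be the child with range $r'$ and position $\lfloor z_{k+1}/w'\rfloor-1$. It exists because $3w'\le z_{k+1}<r/6$. Since $s_A(x^{k+1})\in[1,2)$ and $\delta_k\ge3w'$, it is fresh at $k$. Since $\Lambda_k\le w'/2$, we have $s_A(x^j)\in[1/2,5/2]$ for $k+1\le j\le k^+$.

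Suppose $A$ is a leaf, as is always the case when $q=D-1$. By Lemma \ref{lem:calm}(iii), the last coordinate of its chain is nonzero at $x^{k^+}$. Each iteration reveals at most one further coordinate of the chain. Thus $k^+-k\ge n_A+1$, and \eqref{sub} follows from \eqref{omega}.

Suppose $A$ is an inner node. Lemma \ref{lem:calm}(ii) gives $r'/2-x_A^{k^+}\le u_A(x^{k^+})<r'/3$. Hence $(k+1,k^+)$ is a passage of $A$, and \eqref{sub} follows from the induction hypothesis.

Finally, $(r')^{2/3}=r^{-1/3}w'\ge r^{-1/3}\delta_k/(3B^2)$. Summing \eqref{sub} and using \eqref{good}, we obtain
\[
k_1-k_0\ge\frac{B^{-3(D-q-1)}\omega r^{2/3}}{21B^2}\ge B^{-3(D-q)}\omega r^{2/3}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\eta,\varepsilon>0$. For all sufficiently large $\kappa$, there are $f\in\mathcal F_\kappa$ and $x^0$ such that every $\kappa^{-\eta}$-admissible sequence satisfies
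\[
f(x^k)-f^\star>\tfrac12(f(x^0)-f^\star)\qquad\text{for all }k\le\kappa^{E(\eta)-\varepsilon}.
\]
\end{proposition}
\begin{proof}
Let $\eta<1/4$, and choose $\beta$ so that also $8D\beta<\varepsilon$. If $x^k_{\rm root}\ge r_1/6$, then $(0,k)$ is a passage of the root. Proposition \ref{prop:passage} and \eqref{omega} then give $k\ge B^{-8D}\kappa^{E(\eta)}$. For smaller $k$, Lemma \ref{lem:basic} gives $f(x^k)-f^\star\ge5r_1/6-O(r_1/B)>r_1/2$.

For $\eta\ge1/4$ the classical chain argument suffices. Take $m=\lfloor\sqrt{\kappa/40}\rfloor$, start at the origin of $\R^{m+1}$, and let
\[
f(x)=-x_0+\tfrac12(x_0/\sqrt m-x_1)^2+\tfrac12\sum_{i=2}^m(x_{i-1}-x_i)^2+\frac{\|x\|^2}{16m^2}.
\]
For $k\le m$, \eqref{span} gives $x_m^k=0$, so $f(x^k)\ge\min_t\{-t+t^2/(2m^2)\}=-m^2/2$. The point with $x_0=4m^2$ and $x_i=x_0/\sqrt m$ for $i\ge1$ shows that $f^\star\le-2m^2$.
\end{proof}

\section{A nested line-search method}\label{sec:upper}
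We now construct a method with the same exponent. Its directions are aggregated gradients, as in conjugate subgradient and bundle methods \cite{Wol,Kiw}. An inner run supplies an inexact proximal certificate to an outer momentum method, as in \cite{MS,LMH}. The additional difficulty is that every step, at every depth, must satisfy \eqref{SD} for $f$ itself. Notation is local to this section.

\subsection{The algorithm}
We describe a run that halves the gradient norm. Rescaling $f$ and $x$, we may assume that $L=1$ and $\|g^0\|=2$. Then $f(x^0)-f^\star\le2\kappa$, and $\|\nabla f\|^2\le4\kappa$ on the initial level set.

Fix $\eta>0$ and $\varepsilon\in(0,1)$. Set $\theta=\kappa^{-\eta}$, $B=\kappa^{\varepsilon^2/20}$, $m=\lceil40/\varepsilon^2\rceil$, and $H_j=\kappa^\varepsilon B^{j-1}$ for $j\ge1$. In stage $j$ we use
\begin{equation}\label{par}
H=H_j,\qquad\vartheta=\max\{\theta,H^{-1/4}\},\qquad K=\frac{H^{3/4}}{3\vartheta}\le\frac H3,\qquad h=\frac{\sqrt H}{B^2}.
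\end{equation}
Constants $c>0$ and those in $O(\cdot)$ depend only on $\eta$ and $\varepsilon$, and $\kappa$ is sufficiently large. Uniformly in $j$, we have $\vartheta=o(1)$ and $h/K=o(1)$.

A \emph{cut} is an affine function $\ell\le f$, and $\ell_x$ denotes the tangent cut at $x$. For a cut with gradient $p$, put
\[
e=f(x)-\ell(x),\qquad v=\|p\|^2+\frac eK,\qquad\Psi(\ell;x)=e+\frac K2\|p\|^2\in[Kv/2,\,Kv].
\]
Every step has the form $x\leftarrow x-tp$, where $p$ is the gradient of a cut. The \emph{clock} of a call is the sum of all stepsizes $t$ used since that call began, including those of nested calls. The method is $\Relax(1)$ in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Nested line-search method (all calls update the same iterate $x$)}\label{alg}
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
\Proc{$\Relax(\gamma)$}{
\lFor{$i=0,\dots,m$}{$\Descend(4^{i-m}\gamma)$}
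}
\Proc{$\Descend(\gamma)$}{
\While{the clock is below $H_1$ \textup{(stage $0$)}}{
\lIf{$\|\nabla f(x)\|\le\gamma$}{\Return}
$x\leftarrow x-\frac12\nabla f(x)$\;
}
\For{stage $j=1,2,\dots$, with parameters \eqref{par}}{
$\ell\leftarrow\ell_x$\;
\While{the clock is below $H_{j+1}$}{
compute $p$ and $v$ for $\ell$ at $x$\;
\lIf{$v\le\gamma^2$}{\Return}
\lIf{$2\vartheta\|\nabla f(x)\|\le\sqrt v$}{$x\leftarrow x-tp$, with $t$ from \eqref{ls}}
$y\leftarrow x$; call $\Relax(\sqrt v/(4\vartheta))$; $z\leftarrow x$\;
$\bar\ell\leftarrow$ stepsize-weighted average of the cuts used for all steps of that call ($\ell_z$ if none)\;
$\ell\leftarrow$ a minimizer of $\Psi(\cdot;z)$ over the convex hull of $\ell,\bar\ell,\ell_y,\ell_z$\;
}
}
}
\end{algorithm}

The line search uses the ratio $\varphi(t)=(f(x)-f(x-tp))/(tv)$:
\begin{equation}\label{ls}
t=h\ \text{ if }\varphi(h)\ge\tfrac12;\qquad\text{otherwise, any }t\in(0,h)\text{ with }\tfrac12\le\varphi(t)\le\tfrac34.
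\end{equation}
The current cut is $\ell_x$, or minimizes $\Psi(\cdot;x)$ over a convex set containing $\ell_x$. In both cases $\langle\nabla f(x),p\rangle\ge v$, so $\varphi(0^+)\ge1$. The function $\varphi$ is nonincreasing, and it is $\frac12$-Lipschitz because $\|p\|^2\le v$. Bisection therefore finds $t$ with $O(\log(2+h))$ function values.

We call a completed pass through the inner loop of a stage $j\ge1$ a \emph{cycle}. It is \emph{full} if $t=h$, \emph{blocked} if $0<t<h$, and \emph{idle} if the line search is skipped; in the last case we set $t=0$.

\subsection{Complexity analysis}
Every call of $\Descend$ nested in $\Descend(\gamma)$ has threshold at least $4^{-m-1}\gamma/\vartheta\ge2\gamma$. All thresholds are at least $4^{-m}$, and a call with threshold at least $2\sqrt\kappa$ returns immediately. So the recursion has finite depth.

\begin{lemma}\label{lem:steps}
Consider a step made during $\Descend(\gamma)$, possibly in a nested call. Let $t$ be its stepsize, let $p,e$ belong to its cut, let $\Delta$ be the decrease of $f$, and let $T$ be the clock after the step. Then \eqref{SD} holds, and
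\begin{equation}\label{steps}
\Delta\ge\tfrac12t\gamma^2,\qquad\Delta\ge\tfrac12\gamma\,t\|p\|,\qquad te+\tfrac12t^2\|p\|^2\le\tfrac23T\Delta.
\end{equation}
No call enters stage $m+1$. When $\Relax(\gamma)$ returns, $\|\nabla f(x)\|\le\gamma$.
\end{lemma}
\begin{proof}
Enclosing calls have smaller thresholds and larger clocks, so it suffices to consider the call that makes the step. A gradient step has $e=0$, $\|p\|>\gamma$, $T\ge t$ and $\Delta\ge\frac34t\|p\|^2$, which gives \eqref{SD} and \eqref{steps}. A line-search step has $\Delta\ge tv/2$ and $\sqrt v\ge\max\{\gamma,\|p\|,2\theta\|\nabla f(x)\|\}$. This gives \eqref{SD} and the first two inequalities. The third follows from $te+\frac12t^2\|p\|^2\le Ktv\le2K\Delta$ and $K\le H/3\le T/3$.

By \eqref{steps}, every clock is $O(\kappa)$, and hence below $H_{m+1}\ge\kappa^2$.

Write $\gamma_i=4^{i-m}\gamma$. Suppose that $\Descend(\gamma_i)$ returns in stage $j\ge1$. Its cut then has $\|p\|\le\gamma_i$ and $e\le K\gamma_i^2$. During the next call, the total decrease is at most $e$ plus $\gamma_i$ times the path length, and at least $2\gamma_i$ times the path length. It is thus at most $2e$. The clock of that call stays at most $4e/\gamma_{i+1}^2\le K/4<H_j$, so it returns in an earlier stage. One of the $m+1$ calls therefore returns in stage $0$, with a gradient of norm at most its threshold. Subsequent calls take no steps.
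\end{proof}

The next estimate is the core of the analysis. The inner call pays for the error of the preceding long step, and any time it spends reduces the outer potential.

\begin{lemma}\label{lem:cycle}
Let $\Psi$ and $\Psi^+$ be the values of $\Psi(\ell;x)$ before and after a cycle, and let $T$ be the final clock of its call of $\Relax$. Then
\begin{equation}\label{cycle}
\frac{\Psi^+}{\Psi}\le1+O\Big(\frac1{B^4\sqrt H}\Big)-\frac{cT}{\vartheta H^{3/4}}-\frac{c}{\sqrt H}\,\mathbf 1_{\{\rm blocked\}}.
\end{equation}
\end{lemma}
\begin{proof}
The cycle goes from $x$ to $y=x-tp$, and then to $z$. Put $\Gamma=\sqrt v/(4\vartheta)$ and $w=y-z$, and let $g_y,g_z$ be the gradients at $y,z$. Then $\|g_z\|\le\Gamma$ and $\|p\|=o(\Gamma)$.

\emph{Step 1: the inner certificate.} Index the steps of the inner call by $k$. Let $t_k,\ell_k,p_k,e_k,\Delta_k$ be their data, $x^k$ their starting points, and $T_k=\sum_{i\le k}t_i$. We have $w=\sum_kt_kp_k$ and the identities
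\[
\sum_kt_k\langle p_k,y-x^k\rangle=\tfrac12\|w\|^2-\tfrac12\sum_kt_k^2\|p_k\|^2,\qquad
\sum_kt_k(f(x^k)-f(z))=\sum_kT_k\Delta_k.
\]
With $U=\frac13\sum_kT_k\Delta_k$, inequalities \eqref{steps} give
\[
\sum_kt_k(\ell_k(y)-f(z))\ge\tfrac12\|w\|^2+U,\qquad U\ge c\,\Gamma^2T^2.
\]
If $\|g_y\|>\Gamma$, the first inner step is a gradient step, so we also have $U\ge\|g_y\|^2/16$.

Let $\xi=8h^2/K$ and $S=T+\xi$. The cut $\hat\ell=(T\bar\ell+\xi\ell_z)/S$ has gradient $\hat p=(w+\xi g_z)/S$. Completing the square, we find
\begin{equation}\label{cert}
\hat\ell(y)-f(z)\ge\tfrac12S\|\hat p\|^2+U/S-\tfrac12\xi\Gamma^2,\qquad\|w\|\le S\|\hat p\|+\xi\Gamma.
\end{equation}

\emph{Step 2: aggregation.} Let $a=t/K$ and $0\le b\le1/2$. Testing the minimization with the cut $\ell+a(\hat\ell-\ell)+b(\ell_y-\ell)$ gives $\Psi^+\le\Psi+X+Y$, where
\begin{align*}
X&=f(z)-\ell(z)-e+t\langle p,\hat p-p\rangle+a(\ell(z)-\hat\ell(z))+(t^2/K)\|\hat p-p\|^2,\\
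Y&=b\big[\ell(z)-\ell_y(z)+K\langle p,g_y-p\rangle\big]+Kb^2\|g_y-p\|^2.
\end{align*}
We have $\ell(z)=f(x)-e-t\|p\|^2-\langle p,w\rangle\le f(z)$ and $f(x)\ge\hat\ell(y)+t\langle\hat p,p\rangle$. It follows that
\[
X\le-(1+a)(\hat\ell(y)-f(z))+(\|p\|+a\|\hat p\|)\|w\|+\tfrac14\xi(\|\hat p\|^2+\|p\|^2).
\]
The middle term is $o(1)\,S(\|\hat p\|^2+\Gamma^2)$. Using \eqref{cert} and $T^2/S\ge S-2\xi$, we conclude that
\begin{equation}\label{X}
X\le-\tfrac18S\|\hat p\|^2-\frac U{2S}-cS\Gamma^2+O(\xi\Gamma^2).
\end{equation}
By \eqref{par}, $\xi\Gamma^2=O(\Psi/(B^4\sqrt H))$, and $\Gamma^2$ is comparable to $\Psi/(\vartheta H^{3/4})$. Taking $b=0$ proves \eqref{cycle} without its last term. Since $\Psi^+\ge0$, it also shows that $S=O(\vartheta^2K)=o(K)$.

\emph{Step 3: blocked cycles.} Suppose first that $\|g_y\|^2>\sqrt H\,v$. Then $\|g_y\|>\Gamma$, and
\[
U/S+S\Gamma^2\ge\tfrac12\|g_y\|\Gamma\ge\tfrac38Kv/\sqrt H.
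\]
So \eqref{X} supplies the last term of \eqref{cycle}, again with $b=0$.

Otherwise, $\|g_y-p\|^2\le4\sqrt H\,v$. By convexity and \eqref{ls}, $\langle g_y,p\rangle\le3v/4$. Also,
\[
\ell(z)-\ell_y(z)=\ell(y)-f(y)+\langle g_y-p,w\rangle\le hv-e+\langle g_y-p,w\rangle.
\]
Since $e+K\|p\|^2=Kv$ and $h\le K/8$, the choice $b=1/(128\sqrt H)$ yields
\[
Y\le-\frac{bKv}8+2Kb^2\|g_y-p\|^2+\frac{\|w\|^2}{4K}\le-\frac{bKv}{16}+\frac{\|w\|^2}{4K}.
\]
As $S=o(K)$, the last term is $o(S\|\hat p\|^2+\xi\Gamma^2)$, and \eqref{X} absorbs it.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\eta>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $\kappa$ and every $f\in\mathcal F_\kappa$, Algorithm \ref{alg} generates a $\kappa^{-\eta}$-admissible sequence and halves the gradient norm in $O(\kappa^{E(\eta)+3\varepsilon})$ steps. Each step uses one gradient and $O(\log\kappa)$ function values.
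\end{proposition}
\begin{proof}
Every cut is a convex combination of tangent cuts at iterates, so \eqref{span} holds. In view of Lemma \ref{lem:steps}, it remains to count the steps.

For $T\ge0$, define
\[
\mathcal N(T)=\prod_{i\ge0}\max\{1,T^{(i)}\}^{1/2},\qquad T^{(0)}=T,\quad T^{(i+1)}=\theta\,(T^{(i)})^{1/4}.
\]
This function is nondecreasing, and $\mathcal N(\lambda T)\le\lambda\mathcal N(T)$ for $\lambda\ge1$. Moreover, $\mathcal N(\kappa)=\kappa^{E(\eta)}$, and $\mathcal N(H)=\sqrt H\,\mathcal N(\vartheta H^{1/4})$ in every stage.

We show, by induction from the deepest calls outwards, that every call of $\Relax$ terminates, and that a call with final clock $T$ makes at most
\begin{equation}\label{count}
\kappa^{2\varepsilon}\,\mathcal N(T)\max\{1,T\}^\varepsilon
\end{equation}
steps. Since $T=O(\kappa)$, this proves the proposition.

Consider the first $M$ cycles of a stage $j\ge1$, and let $T_1,\dots,T_M$ now denote the final clocks of their inner calls. By \eqref{cycle} and $\Psi^+\ge0$, each $T_i$ is $O(\vartheta H^{3/4})$, and hence at most $H^{3/4}$.

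At most $B^3\sqrt H+1$ cycles are full. The first cycle is not idle. A later cycle can be idle only if the preceding one reduced $v$ by a factor of at least $4$, and hence $\Psi$ by a factor of at least $2$. Initially $\Psi\le2K\kappa$, and at the start of every cycle $\Psi\ge16^{-m}K/2$. Taking logarithms in \eqref{cycle}, and treating the last cycle separately, we get
\[
\#\{\text{idle}\}+\frac{\#\{\text{blocked}\}}{\sqrt H}+\frac{\sum_iT_i}{\vartheta H^{3/4}}=O\Big(\log\kappa+\frac M{B^4\sqrt H}\Big).
\]
It follows that $M=O(B^3\sqrt H)$ and $\sum_iT_i=O(\vartheta H^{3/4}\log\kappa)$. In particular, the stage terminates.

Put $\zeta=\vartheta H^{1/4}$. By induction, the number of steps in the stage is at most
\[
M+\kappa^{2\varepsilon}H^{3\varepsilon/4}\,\mathcal N(\zeta)\sum_i(1+T_i/\zeta)=O(B^3)\,\kappa^{2\varepsilon}H^{3\varepsilon/4}\,\mathcal N(H).
\]
We have $H\le T$ and $H^{\varepsilon/4}\ge B^5$, so this is $O(B^{-2})$ times \eqref{count}. A call of $\Relax$ contains at most $m(m+1)$ such stages. Its $m+1$ initial stages use $O(\kappa^\varepsilon)$ steps. Adding these bounds gives \eqref{count}.
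\end{proof}

The two bounds together give the main result.

\begin{theorem}\label{thm:main}
For every fixed $\eta>0$, with $E$ as in \eqref{E},
\[
N(\kappa,\kappa^{-\eta})=\kappa^{E(\eta)+o(1)}\qquad\text{as }\kappa\to\infty.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:lower}. For the upper bound, recall that $\|\nabla f\|^2/(2L)\le f-f^\star\le\|\nabla f\|^2/(2\mu)$. Thus $O(\log\kappa)$ consecutive runs of Algorithm \ref{alg} halve the gap. Apply Proposition \ref{prop:upper} with $\varepsilon$ arbitrarily small.
\end{proof}

\section{The case of curve searches}\label{sec:curve}
By Theorem \ref{thm:main} and Remark \ref{rem:gr}, a gradient-span method with a monotone Armijo line search cannot have Nesterov's exponent unless $\sigma c_1/c_2\le\kappa^{-1/4+o(1)}$. This holds whatever momentum formula or restart rule it uses.

The parabolic search of \cite{DLM} uses a different test. It moves along $\gamma_k(t)=x^k+td_k+t^2(s_k-d_k)$ and requires
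\begin{equation}\label{cs}
f(\gamma_k(t))\le f(x^k)+\sigma t\langle g^k,d_k\rangle.
\end{equation}
The required decrease does not depend on the length of the tentative step $s_k$. The next result shows that \eqref{cs} admits the optimal rate, and that the $o(1)$ in Theorem \ref{thm:main} is unnecessary for the upper bound when $\theta\le\kappa^{-1/4}/8$. The method is the known monotone acceleration scheme of \cite{Nem,NGGD}, with an inexact search to which we add a penalty.

\begin{proposition}
Let $f\in\mathcal F_\kappa$ and $0\le\theta\le\kappa^{-1/4}/8$. From any $x^0$, there is a $\theta$-admissible sequence that halves the gap within $\lceil10\sqrt\kappa\rceil$ iterations. Its steps pass \eqref{cs} at $t=1$, with $d_k=-g^k/L$, $s_k=x^{k+1}-x^k$ and any $\sigma\le1/4$.
\end{proposition}
\begin{proof}
Let $L=1$, and stop if a gradient vanishes. Put $a_k=(k+1)/4$, $A_k=\sum_{i\le k}a_i$ and $\tau_k=a_k/A_k$. Then $2a_k^2\le A_k$ and $a_k\tau_k\le1/2$. Let $z^0=x^0$ and $z^{k+1}=z^k-a_kg^k$. For $k\ge1$, write $g=g^{k-1}$, $y=x^{k-1}-g$, $u=z^k-y$, and
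\[
\psi(t)=f(y+tu)-f(y)+2\theta^2t^2\|u\|^2.
\]
Take $t=\tau_k$ if $\psi(\tau_k)\le\|g\|^2/4$. Otherwise, take $t\in(0,\tau_k)$ with $0\le\psi(t)\le\|g\|^2/4$. Set $x^k=y+tu$. Since $\theta\le1/8$,
\[
f(x^{k-1})-f(x^k)\ge\tfrac14\|g\|^2+2\theta^2t^2\|u\|^2\ge\theta\|g\|(\|g\|+t\|u\|).
\]
This proves \eqref{SD} and \eqref{cs}.

Let $m_k=f(x^k)-\|g^k\|^2/4\ge f^\star$ and $V_k=A_k(m_k-f^\star)+\frac12\|z^{k+1}-x^\star\|^2$. Expanding the square and using convexity,
\[
V_k-V_{k-1}\le A_{k-1}(f(x^k)-m_{k-1})-a_k\frac{1-t}{t}(f(x^k)-f(y)).
\]
If $t=\tau_k$, the right side equals $A_{k-1}(f(y)-m_{k-1})\le0$. Otherwise it is at most $\theta^2\|u\|^2$.

Put $R^2=2\kappa(f(x^0)-f^\star)$. Then $\|y-x^\star\|\le R$, so $\|u\|^2\le4V_{k-1}+2R^2$. Since $V_0\le R^2/2$, we get $V_k+R^2/2\le(1+4\theta^2)^kR^2$. Hence
\[
f(x^N)-f^\star\le\frac{V_{N-1}}{A_{N-1}}\le\frac{16\kappa\exp(4\theta^2N)}{N^2}(f(x^0)-f^\star).
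\]
For $N=\lceil10\sqrt\kappa\rceil$, the factor is below $1/2$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We determined the optimal exponent of gradient-span methods under the strong descent inequality, for every polynomially small constant $\theta$. Loosening the constant restores acceleration through infinitely many regimes, and Nesterov's exponent is reached only at $\theta=\kappa^{-1/4}$. The curve search test needs no such tuning, which gives a worst-case reason for preferring it to safeguarded line searches. This conclusion concerns the acceptance test: it does not say that the plain heavy-ball step is accelerated.

The bounds in Theorem \ref{thm:main} are asymptotic, and Algorithm \ref{alg} has not been tested numerically. The lower bound concerns one halving of the gap, in a dimension that grows with $\kappa$. Sharpness is proved for the single inequality \eqref{SD}. The exact exponents for separately prescribed angle and Armijo constants, and for nonmonotone rules, are not determined here.

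\end{document}
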